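# Hierarchical Archimedean copulas beyond integer-valued frailties

Claude

*Autonomous unpublished manuscript*

**Abstract:** The compound construction of two-level hierarchical Archimedean copulas raises generators to a random integer power. It is determined how far integrality can be dropped for groups of size $n$. The power $h^m$ is $n$-monotone for every $n$-monotone generator $h$ and every real $m\ge n/\Lambda+K$. Here $K$ is an absolute, non-effective constant, and $\Lambda=9.88\ldots$ is the value of an explicit minimization problem in one variable. The known composition theorems require $m\ge n-1$ for non-integer $m$. The new threshold is sharp up to the additive constant, even if $h$ is restricted to be completely monotone. Below it, an exponent that works for all $h$ must be close to an integer, with an error that is exponentially small in its distance from the threshold.

**Keywords:** hierarchical Archimedean copula, frailty, $d$-monotone, critical exponent, saddle point method

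**MSC:** 60E10, 62H05, 26A48, 41A60

## 1 Introduction

Hierarchical Archimedean copulas go back to [5]. They are usually built from a positive random variable $M$, the frailty, given which the groups are independent. Conditionally on $M=m$, the $j$-th group has an Archimedean generator $h_j^m$. The construction thus rests on a guarantee that this power is a generator.

Two guarantees are in common use. In [8], the frailty is arbitrary and $h_j$ is the Laplace transform of an infinitely divisible law. In [1], $h_j$ is an arbitrary Laplace transform and the frailty is integer-valued. Mai [7] extends both constructions to generators that are monotone of finite order only. He identifies the integrality of $M$ as the mechanism behind the second construction, and leaves the relaxation of this assumption open.

Once the groups have finite size $n$, one may ask which non-integer values $M$ can take without any restriction on $h_j$. The composition theorems of [10, 11, 12], see [4] for a recent account, admit all $m\ge n-1$. This is the best general bound that we are aware of, and it does not use the Archimedean structure. The signs of derivatives of real powers of completely monotone functions are studied in [6, 14], but we know of no result on the sharp growth of the threshold in $n$. The question resembles that for entrywise powers of positive semidefinite $n\times n$ matrices with non-negative entries, where the admissible positive exponents are the integers and the numbers $m\ge n-2$, see [2].

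The answer in the present setting involves the constant

$$\Lambda:=1+\min\Big\{\frac{\operatorname{Re}\zeta}{\log(|\zeta|/\operatorname{Im}\zeta)}\ :\ \operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta>0,\ \frac{\zeta}{1-e^{\zeta}}\in(0,\infty)\Big\},\tag{1}$$

for which $1/\Lambda=0.10119\ldots$ Our contributions are the following.

- All frailty values $m\ge n/\Lambda+K$ are admissible, with an absolute constant $K$. For large groups this lowers the known threshold by a factor of almost ten. The simulation algorithm of [7] carries over.
- The threshold is sharp up to the additive constant. The extremal case is the Laplace transform of one particular Bernoulli law, the same for all $n$.
- Below the threshold, admissible values are confined to exponentially thin bands around the integers. Unlike in [2], the bands around $2,3,\ldots$ have non-empty interior.

Section 2 collects the background and reduces the question to one about Taylor coefficients. Section 3 contains the results and their proofs, and Section 4 concludes.

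## 2 Mathematical preliminaries and existing conditions

We write $[z^k]f$ for the $k$-th Taylor coefficient of $f$ at zero. Real powers of a series with positive constant term are taken with positive constant term. Throughout, $n\ge2$ and $N:=n-1$.

### 2.1 Mathematical background

A function $\varphi$ on $(0,\infty)$ is *$n$-monotone* if $(-1)^k\varphi^{(k)}\ge0$ for $k\le n-2$ and $(-1)^{n-2}\varphi^{(n-2)}$ is non-increasing and convex. This property is preserved under pointwise limits. Let $\Phi_n$ be the set of continuous $\varphi:[0,\infty)\to[0,1]$ that are $n$-monotone with $\varphi(0)=1$ and $\varphi(\infty)=0$. The set $\Phi_\infty:=\bigcap_n\Phi_n$ consists of the Laplace transforms of positive random variables.

By [9, 15], the following are equivalent for a continuous $\varphi$ with $\varphi(0)=1$ and $\varphi(\infty)=0$:

- $\varphi\in\Phi_n$.
- $\varphi(x_1+\dots+x_n)$ is a survival function on $[0,\infty)^n$.
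- $\varphi$ is the *Williamson-$n$-transform* $\varphi(x)=\mathbb E[(1-x/R)_+^{N}]$ of some random variable $R>0$.

The survival function is then that of $R\vec S$, where $\vec S$ is uniform on the unit simplex and independent of $R$. Its survival copula is $C_{\varphi,n}(\vec u)=\varphi(\sum_i\varphi^{-1}(u_i))$.

For group sizes $d_1,\dots,d_J\ge2$, a *hierarchical Archimedean copula* is a copula of the form

$$C(\vec u)=C_{\varphi_0,J}\big(C_{\varphi_1,d_1}(\vec u_1),\dots,C_{\varphi_J,d_J}(\vec u_J)\big).\tag{2}$$

We study the sets of exponents

$$W_n:=\{m>0:h^m\in\Phi_n\text{ for all }h\in\Phi_n\},\qquad W_n^\infty:=\{m>0:h^m\in\Phi_n\text{ for all }h\in\Phi_\infty\}.$$

Clearly $W_n\subset W_n^\infty$. Since $C_{h^m,n}(\vec u)=C_{h,n}(u_1^{1/m},\dots,u_n^{1/m})^m$, the set $W_n$ also describes the powers that turn every $n$-dimensional Archimedean copula into a distribution function.

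### 2.2 Overview of known and new results

We always assume that $\varphi_0$ is the Laplace transform of a random variable $M>0$ and that $\varphi_j=\varphi_0\circ(-\log)\circ h_j$. The labels $O_2$, $I_0$ and $I_2$ are those of [7].

- Conditions on the outer generator:
  - $(O_2)$ $M\in\mathbb N$ almost surely.
  - $(O_3)$ $M\in\mathbb N\cup[n/\Lambda+K,\infty)$ almost surely, where $n=\max_jd_j$ and $K$ is as in Theorem 3.1.
- Conditions on the inner generators:
  - $(I_0)$ Each $h_j$ is strictly positive and lies in $\Phi_{d_j}$.
  - $(I_2)$ Each $h_j$ lies in $\Phi_\infty$.

Known results are marked by $\diamond$ and new ones by $*$.

$\diamond$ $O_2\cap I_2$ is sufficient for (2) to be a copula [1], and so is $O_2\cap I_0$ [7].

$\diamond$ No condition on $M$ is needed if the derivatives of $-\log h_j$ alternate in sign up to order $d_j$ [7, 13]. This excludes many $h_j$.

$\diamond$ $\mathbb N\cup[n-1,\infty)\subset W_n$, by the composition theorem [12, Theorem 12].

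$*$ Theorem 3.1 shows that the smallest $t$ with $(t,\infty)\subset W_n$ equals $n/\Lambda+O(1)$, and likewise for $W_n^\infty$.

$*$ Corollary 3.2 shows that $O_3\cap I_0$ is sufficient, and gives a converse when the number of groups is arbitrary.

$*$ Lemma 3.3 gives the explicit sufficient condition $m\ge\max\{1,(n-1)/2\}$.

### 2.3 Reduction to Taylor coefficients and idea for relaxation

Let $\mathcal P_n$ be the set of polynomials $p(z)=\mathbb E[(1+zX/N)^N]$, where $X\ge0$ and $0<\mathbb E[X^N]<\infty$.

**Lemma 2.1** (Reduction). *Let $m>0$.*

*(a) If $[z^k]p^m\ge0$ for all $p\in\mathcal P_n$ and $k\le n$, then $m\in W_n$.*

*(b) If $m\in W_n^\infty$ and $X\ge0$ is bounded, then $[z^k]\,\mathbb E[e^{zX}]^m\ge0$ for all $k\le n$.*

*Proof.* (a) Let $h$ be the Williamson-$n$-transform of $R$. We may multiply $R$ by an independent lognormal variable tending to one and pass to the limit. So assume that $R$ has a positive continuous density. Then $h>0$, $h\in C^n(0,\infty)$ and $(-1)^nh^{(n)}\ge0$.

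Fix $x>0$, weight the law of $R$ by $(1-x/R)_+^N/h(x)$, and put $X=N/(R-x)$. With the corresponding $p\in\mathcal P_n$, differentiation under the expectation gives

$$h(x-z)/h(x)=p(z)+bz^n+o(z^n)\quad\text{for some }b\ge0.$$

Hence $(-1)^k(h^m)^{(k)}(x)=k!\,h(x)^m\big([z^k]p^m+mb\,1_{\{k=n\}}\big)\ge0$ for $k\le n$.

(b) Apply the assumption to $h(x)=\mathbb E[e^{-x(X+\delta)}]$, evaluate the derivatives of $h^m$ at zero, and let $\delta\downarrow0$. $\square$

For $k=\lambda m$, Cauchy's formula expresses $[z^k]p^m$ as an integral of $(p(z)z^{-\lambda})^m/z$. The saddle point on the positive axis makes a positive contribution. If $m$ is not an integer, the zeros of $p$ are branch points, and they can force the contour over complex saddle points whose contributions oscillate. We show that $\Lambda$ is the first value of $\lambda$ at which, for a function of the form $\mathbb E[e^{zX}]$, such a saddle point can be as high as the positive one. A truncation argument then yields the required uniformity in $X$.

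## 3 Frailties beyond the integer-valued case

**Theorem 3.1** (Sharp threshold). *There are absolute constants $K,\eta>0$ such that the following holds for all $n\ge2$ and $m>0$.*

*(a) If $m\ge n/\Lambda+K$, then $m\in W_n$.*

*(b) If $m\in W_n^\infty$, in particular if $m\in W_n$, then $\operatorname{dist}(m,\mathbb Z)\le Ke^{-\eta(n-\Lambda m)}$.*

Applied to half-integers, part (b) shows that (a) is optimal up to the additive constant. Section 3.1 treats the consequences for copulas. The theorem is proved in Sections 3.2–3.5.

### 3.1 Relaxing the condition $O_2$

**Corollary 3.2** (Simulation under $O_3\cap I_0$, and a converse).

*(a) Assume $I_0$ and that $M\in\bigcap_jW_{d_j}$ almost surely, as is the case under $O_3$. Given $M$, draw independent $R_1,\dots,R_J$, where $R_j$ has Williamson-$d_j$-transform $h_j^M$. Independently, draw independent $\vec S_j$ uniform on the unit simplex in $\mathbb R^{d_j}$. Then the vector with components $\varphi_j(R_jS_{j,i})$ has distribution function (2).*

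*(b) Fix $n$ and $\varphi_0$. Suppose that (2) is a copula for all $J\ge2$, with $d_1=\dots=d_J=n$, and all inner generators satisfying $I_2$. Then $M\in W_n^\infty$ almost surely, so that $M$ obeys the bound in Theorem 3.1(b).*

*Proof.* (a) The argument is that of [7, Lemma 3.3]. The $R_j$ exist by the definition of $W_{d_j}$. The vector $(R_1\vec S_1,\dots,R_J\vec S_J)$ has survival function

$$\mathbb E\Big[\prod_jh_j\Big(\sum_ix_{j,i}\Big)^M\Big]=\varphi_0\Big(\sum_j\varphi_0^{-1}\circ\varphi_j\Big(\sum_ix_{j,i}\Big)\Big),\tag{3}$$

and its survival copula is (2).

(b) Take $J=k+2$, $h_1=h\in\Phi_\infty$, and $h_j(x)=e^{-x}$ for $j\ge2$. By assumption, (3) is a survival function. Pick one component $Y_1,\dots,Y_{k+1}$ from each of the last $k+1$ groups. For $a>0$, condition on $Y_1,\dots,Y_k\le a$ and $Y_{k+1}>ka$. The first group then has survival function $f_k(x_1+\dots+x_n)$, where

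$$f_k(x)=\frac{\mathbb E[h(x)^M\omega(M)^k]}{\mathbb E[\omega(M)^k]},\qquad\omega(t)=e^{-at}(1-e^{-at}).$$

Thus $f_k\in\Phi_n$. Let $m>0$ be in the support of $M$ and take $a=(\log2)/m$. Then $\omega$ has its unique maximum at $m$, so $f_k\to h^m$ pointwise and $h^m\in\Phi_n$. $\square$

The threshold in $O_3$ is also sharp up to an additive constant for each fixed $J$, because the constant frailty $M=m$ gives $\varphi_j=h_j^m$.

Our proof does not yield a value for $K$. For small groups one can use the following bound.

**Lemma 3.3** (An explicit bound). *If $m\ge\max\{1,(n-1)/2\}$, then $m\in W_n$.*

*Proof.* For $n=2$, the function $h^m$ is convex. Let $N\ge2$ and $p\in\mathcal P_n$. By Jensen's inequality, $p=(1+az)^N+z^2f$, where $a=\mathbb E[X]/N$ and $f$ has non-negative coefficients. Up to order $n$,

$$p^m=\sum_{j\le n/2}\binom mj z^{2j}f^j\,(1+az)^{N(m-j)}.$$

Recall that $\binom xi\ge0$ if $x\ge i-1$. This applies to $\binom mj$. The last factor is needed up to order $n-2j$. If $2j=n$, only its constant term matters. Otherwise $N(m-j)\ge N(N-2j)/2\ge n-2j-1$, so the needed coefficients are non-negative. Lemma 2.1(a) applies. $\square$

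**Example 3.4.** Let $M-2$ be exponential with mean $\theta>0$. Then

$$\varphi_0(x)=\frac{e^{-2x}}{1+\theta x},\qquad\varphi_j=\frac{h_j^2}{1-\theta\log h_j}.$$

For groups of size at most five and any $h_j$ satisfying $I_0$, the function (2) is a copula, and Corollary 3.2(a) simulates it. Here $M$ is almost surely not an integer.

**Remark 3.5** (The bands have non-empty interior). Every integer $l\ge2$ is an interior point of $W_n$. To see this, let $p\in\mathcal P_n$ and $1\le k\le n$, and write $[z^k]p^m=\sum_{j=1}^k\binom mjb_{k,j}$ with $b_{k,j}=[z^k](p-1)^j\ge0$. The inequality $\mathbb E[X^a]\mathbb E[X^b]\le\mathbb E[X^{a+b}]$ gives $b_{k,j}\le C_nb_{k,1}$ for $k<n$ and $b_{n,j}\le C_nb_{n,2}$, with $C_n$ independent of $p$. At $m=l$ all binomial coefficients are non-negative, and those with $j=1,2$ are at least one. So the sums remain non-negative for $m$ near $l$, uniformly in $p$.

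### 3.2 The constant $\Lambda$ and an extremal problem

Write $\zeta=\sigma+iv$, and let $F(\zeta)$ be the quotient minimized in (1).

**Lemma 3.6** (The constant). *The minimum in (1) is attained at a unique point $\zeta_*=\sigma_*+iv_*$. With $w_*=\zeta_*/(1-e^{\zeta_*})$ we have*

$$9.8817<\Lambda<9.8823,\qquad w_*<0.003,\qquad\sigma_*>2v_*,\qquad\Lambda+w_*=|\zeta_*|^2/\sigma_*.$$

*Proof.* The constraint reads $w-\zeta=we^\zeta$ with $w>0$. Separating real and imaginary parts, it is equivalent to

$$\sin v<0,\qquad we^w=-\frac{ve^{-u}}{\sin v},\qquad\sigma=u+w,\qquad\text{where }u:=v\cot v.$$

Each $v>0$ with $\sin v<0$ determines $w$ and $\sigma$. The condition $\sigma>0$ is automatic, since $we^\sigma=|w-\zeta|>w-\sigma$. We regard all quantities as functions of $v$ and put $H:=u-1+v^2/\sigma$. Direct evaluation at $v_0=3.5411$ gives

$$u=8.3870\ldots,\qquad w=0.00206\ldots,\qquad H=8.8817\ldots,\qquad F=8.8822\ldots$$

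The elementary bound $\log(1+\rho^2)\le0.81\rho$ for $\rho>0$ gives $F\ge2v/0.81>F(v_0)$ for $v\ge3.6$. Also $F\to\infty$ as $v\downarrow\pi$. So the minimum is attained, and only in $(\pi,3.6)$.

On this interval $\sigma>u>2v$. With $\Theta:=\log(|\zeta|/v)$, differentiation gives

$$u'=\frac{u-u^2-v^2}{v}<-10,\qquad w'=\frac{w}{1+w}\cdot\frac{(1-u)^2+v^2}{v}>0,$$

$$\Theta'=-\frac{\sigma}{v(1+w)},\qquad\sigma'=H\Theta'.$$

Consequently $F'=(H-F)\Theta'/\Theta$, and

$$H'=u'+\frac{2v}\sigma-\frac{v^2\sigma'}{\sigma^2}\le\frac34u'+1<0.$$

The zeros of $F'$ are those of $F-H$, and at each of them $(F-H)'=-H'>0$. Hence there is exactly one zero $v_*$. Since $F(v_0)>H(v_0)$, we have $v_*<v_0$. Thus $w_*<w(v_0)$ and $H(v_0)<H(v_*)=F(v_*)\le F(v_0)$. Finally, $\Lambda=1+H(v_*)$ is the last identity of the lemma. $\square$

We define

$$r_*:=\Lambda+w_*,\qquad z_*:=r_*-\bar\zeta_*=\frac{v_*^2}{\sigma_*}+iv_*,\qquad c_*:=\frac{\Lambda e^{-r_*}}{w_*},\qquad p_*(z):=\frac{1+c_*e^z}{1+c_*}.$$

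Then $p_*(z)=\mathbb E[e^{zB}]$ for a Bernoulli variable $B$, whose success probability is approximately $0.196$. Note that $\arg z_*\in(\pi/3,\pi/2)$ and $r_*/|z_*|=|\zeta_*|/v_*$.

Let $q$ be a power series with non-negative coefficients and $q(0)>0$, and let $r,\lambda>0$. We call $(q,r,\lambda)$ *admissible* if $q(r)<\infty$ and $rq'(r)\le\lambda q(r)$. Its *associated pgf* is $q(r\,\cdot)/q(r)$, a probability generating function with mean at most $\lambda$. A *rival* of an admissible triple is a complex number $z$ with

$$0<|z|<r,\qquad zq'(z)=\lambda q(z),\qquad|q(z)|\,|z|^{-\lambda}\ge q(r)\,r^{-\lambda}.\tag{4}$$

Solutions of the middle equation are called *critical points*.

For $q(z)=1+ce^z$, the critical points solve $ce^z(z-\lambda)=\lambda$, and there $q(z)=z/(z-\lambda)$. Let $r$ be the positive critical point and $w=r-\lambda>0$. Then $z=r-\zeta$ is critical if and only if $w-\zeta=we^\zeta$, and in this case

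$$\frac{|q(z)|\,|z|^{-\lambda}}{q(r)\,r^{-\lambda}}=\Big(\frac r{|z|}\Big)^{\lambda-1}e^{-\operatorname{Re}\zeta}.\tag{5}$$

It follows that $z_*$ and $\bar z_*$ are rivals of $(p_*,r_*,\Lambda)$, with equality in (4). They are simple solutions of the critical point equation, because the derivative of $e^z(z-\lambda)$ has no non-real zero.

**Lemma 3.7** (Rivals persist in the limit).

*(a) If $(q,r,\lambda)$ has a rival $z$, then $\lambda\ge1$ and $|z|\le re^{-1/\lambda}$.*

*(b) Consider a sequence of admissible triples with $\lambda_i\le\Lambda$, each having a rival. Along a subsequence, $\lambda_i\to\lambda\in[1,\Lambda]$ and the associated pgfs converge to a pgf $p$ with mean at most $\lambda$. If $p(0)>0$, then $(p,1,\lambda)$ has a rival.*

*Proof.* (a) We may assume that $r=1$ and $q(z)=\mathbb E[z^T]$ with $\mathbb E[T]\le\lambda$. Then $|z|^\lambda\le|q(z)|=|zq'(z)|/\lambda\le|z|$, so $\lambda\ge1$.

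Write $z=e^{-s+i\theta}$ and $\psi(t)=\mathbb E[e^{t(\lambda-T)}]$. The function $\psi$ is strictly convex with $\psi(0)=1$ and $\psi'(0+)\ge0$, so $\psi'(s)>0$. Put $V=1-\cos(T\theta-\arg q(z))\ge0$. Then

$$\mathbb E[e^{s(\lambda-T)}V]=\psi(s)-|q(z)|\,|z|^{-\lambda}\le\psi(s)-1\le s\psi'(s).$$

Multiply the identity $\mathbb E[(\lambda-T)z^T]=0$ by $e^{s\lambda-i\arg q(z)}$ and take real parts. This gives

$$\psi'(s)=\mathbb E[(\lambda-T)e^{s(\lambda-T)}V]\le\lambda s\,\psi'(s).$$

Hence $s\ge1/\lambda$.

(b) Bounded means give tightness, and Fatou's lemma bounds the limiting mean. By (a), the rescaled rivals have a limit point in the open unit disc. The equation and the last inequality in (4) pass to the limit. If $p(0)>0$, the equation excludes the limit point zero. $\square$

A pgf is *mixed Poisson* if it has the form $\mathbb E[e^{(z-1)Y}]$ with $Y\ge0$. The next lemma is the source of the constant $\Lambda$.

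**Lemma 3.8** (The extremal law). *Let $p$ be a mixed Poisson pgf with mean at most $\lambda\le\Lambda$. If $(p,1,\lambda)$ has a rival $z$, then*

$$\lambda=\Lambda,\qquad p=p_*(r_*\,\cdot)/p_*(r_*),\qquad r_*z\in\{z_*,\bar z_*\}.$$

*In particular, the last inequality in (4) is an equality.*

*Proof.* The laws of the mixing variables $Y$ with $\mathbb E[Y]\le\Lambda$ form a weakly compact set. By Lemma 3.7(b), there is a smallest $\lambda$ for which some such triple has a rival. It suffices to prove the claim for this smallest value, since it then equals $\Lambda$.

*Step 1: first variation.* Fix $y\ge0$. For small $\delta>0$ put

$$q_\delta(\xi)=p(\xi)+\delta e^{(\xi-1)y},\qquad\lambda_\delta=\lambda-\delta^2,\qquad G_\delta(\xi)=\log q_\delta(\xi)-\lambda_\delta\log\xi,$$

where $G_\delta$ is defined near $z$. By Hurwitz's theorem, $G_\delta'$ has a zero $z_\delta\to z$. We have $G_0'(z_\delta)=O(\delta)$. Whatever the multiplicity of the zero $z$ of $G_0'$, it follows that

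$$G_0(z_\delta)-G_0(z)=O\big(|z_\delta-z|\,|G_0'(z_\delta)|\big)=o(\delta).$$

With $\chi(y):=\operatorname{Re}\big(e^{(z-1)y}/p(z)\big)$ we obtain

$$\operatorname{Re}G_\delta(z_\delta)-\log q_\delta(1)=\operatorname{Re}G_0(z)+\delta(\chi(y)-1)+o(\delta).$$

Suppose that $\chi(y)>1$. Since $\operatorname{Re}G_0(z)\ge0$, the left side is positive for small $\delta$. Let $r$ minimize $q_\delta(\rho)\rho^{-\lambda_\delta}$ over $\rho\in(0,1]$. Then $(q_\delta,r,\lambda_\delta)$ is admissible. By convexity in $\log\rho$, the minimized function is at most $q_\delta(1)$ on $[r,1]$, whereas it exceeds $q_\delta(1)$ at $\rho=|z_\delta|$. So $|z_\delta|<r$, and $z_\delta$ is a rival. The associated pgf is mixed Poisson, which contradicts the minimality of $\lambda$. Therefore $\chi\le1$ on $[0,\infty)$.

*Step 2: two atoms.* Since $\mathbb E[\chi(Y)]=1$, the variable $Y$ is concentrated on the maximum points of $\chi$. The rival is not real, because $\xi p'(\xi)<\lambda p(\xi)$ on $(-1,1)$. Hence $\chi$ is an exponentially damped cosine, whose successive local maxima strictly decrease. Its maximum over $[0,\infty)$ is attained at most at zero and at one point $y>0$. Both points carry mass, since a constant $Y$ has no non-real critical point. Thus $p(\xi)=q(y\xi)/q(y)$, where $q(\xi)=1+ce^\xi$ and $c>0$.

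*Step 3: the two-point problem.* Let $r$ be the positive critical point of $q$ at level $\lambda$. Admissibility gives $r\ge y$ and $q(r)r^{-\lambda}\le q(y)y^{-\lambda}$, with strict inequality unless $r=y$. After conjugation we may assume $\operatorname{Im}z<0$. Then $\zeta=\sigma+iv:=r-yz$ satisfies the constraints in (1), and (5) gives

$$(\lambda-1)\log\frac r{|r-\zeta|}\ge\sigma.$$

The distance from $r$ to the line $\mathbb R\zeta$ is $rv/|\zeta|$, so $r/|r-\zeta|\le|\zeta|/v$. It follows that $\lambda\ge1+F(\zeta)\ge\Lambda$. Equality must hold throughout. Hence $\zeta=\zeta_*$, $y=r=r_*$ and $c=c_*$. $\square$

### 3.3 Saddle point estimates

Let $\mathcal E$ be the set of entire functions $q$ with non-negative coefficients, $q(0)>0$ and $q'(0)>0$. For $0<\lambda<\deg q\le\infty$ there is a unique positive critical point $r=r(q,\lambda)$. A rival of $(q,\lambda)$ means a rival of $(q,r(q,\lambda),\lambda)$.

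Neighbourhoods of $p_*$ in $\mathcal E$ refer to the supremum norm on $|z|\le11$. For $(q,\lambda)$ near $(p_*,\Lambda)$ there is a unique critical point $\hat z=\hat z(q,\lambda)$ near $z_*$. We put

$$\Delta(q,\lambda):=\log\frac{|q(\hat z)|\,|\hat z|^{-\lambda}}{q(r)\,r^{-\lambda}},\qquad\text{so that }\Delta(p_*,\Lambda)=0.$$

Both critical points are simple, so $\Delta$ is continuously differentiable. Its derivatives in $\lambda$ and in a direction $f$ are

$$\partial_\lambda\Delta=\log\frac r{|\hat z|},\qquad\partial_q\Delta[f]=\operatorname{Re}\frac{f(\hat z)}{q(\hat z)}-\frac{f(r)}{q(r)}.\tag{6}$$

We use the saddle point method, see [3, Chapter VIII], in the following standard form. Let $G_0$ and $A$ be analytic near a non-degenerate critical point of $G_0$. Let $\gamma$ be a sufficiently short segment through this point in the direction of steepest descent. Then, as $\beta\to\infty$,

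$$\int_\gamma e^{\beta G}A\,dz=e^{\beta G(z_G)}\sqrt{\frac{2\pi}{-\beta G''(z_G)}}\,\big(A(z_G)+o(1)\big),\tag{7}$$

uniformly for analytic $G$ in a small uniform neighbourhood of $G_0$. Here $z_G$ is the nearby critical point of $G$, and the orientation of $\gamma$ fixes the sign of the root.

**Lemma 3.9** (Coefficients of large real powers).

*(a) Let $q_i\to q$ locally uniformly in $\mathcal E$, let $\beta_i\to\infty$, and let $k_i\in\mathbb N_0$ satisfy $k_i/\beta_i\to\lambda<\deg q$. If $\lambda=0$, or if $(q,\lambda)$ has no rival, then $[z^{k_i}]q_i^{\beta_i}>0$ for large $i$.*

*(b) There is a neighbourhood $\mathcal N$ of $(p_*,\Lambda)$ with the following property. For $(q,\lambda)\in\mathcal N$, $k=\lambda\beta\in\mathbb N$ and $0\le j\le6$,*

$$\frac{\sqrt\beta\,r^{k-j}}{q(r)^\beta}\,[z^{k-j}]q^\beta=a+o(1)+\sin(\pi\beta)\,e^{\beta\Delta(q,\lambda)}\Big(\operatorname{Re}\big[b\,(r/\hat z)^j\big]+o(1)\Big)\tag{8}$$

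*uniformly as $\beta\to\infty$. The numbers $a>0$ and $b\in\mathbb C$ may depend on $(q,\lambda,\beta)$ but not on $j$. Both $a$ and $|b|$ are bounded away from zero and infinity.*

*Proof. Step 1: the contour.* Let $(q,\lambda)$ be as in (a) with $\lambda>0$, or equal to $(p_*,\Lambda)$. In the second case the only rivals are $z_*$ and $\bar z_*$, by Lemma 3.8. Put

$$g(z)=\log\frac{|q(z)|\,|z|^{-\lambda}}{q(r)\,r^{-\lambda}},\qquad g(0)=\infty,\qquad\Omega=\{|z|<r:g(z)>0\}.$$

On the circle $|z|=r$ we have $g<0$ except at $r$, because $q(0),q'(0)>0$. The map $g:\Omega\setminus\{0\}\to(0,\infty)$ is therefore proper. It has no critical point, and each of its high level sets is a single loop around zero. The gradient flow shows that $\Omega$ is a topological disc. It contains $[0,r)$, and $q$ has no zero on $\overline\Omega$. So $\log q$ has a branch on $\Omega$ that is real on $[0,r)$.

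The boundary of $\Omega$ consists of finitely many regular analytic arcs, with corners at $r$ and at the rivals. Near each corner the set $\{g=0\}$ cuts out four quadrants, on which $g$ has alternating signs. One quadrant at $r$ belongs to $\Omega$, and two opposite quadrants at each rival do. Traversing the boundary with $\Omega$ on the left, we thus visit $r$ once and each rival twice.

Push each arc slightly into $\{g<0\}$, keeping the corners fixed. This gives a closed path $\Gamma$ on which $g<0$ except at the corners. We arrange that it crosses each corner along a short segment of steepest descent. It passes upwards through $r$, and its two passages through a rival have opposite directions.

The path $\Gamma$ arises from a small circle around zero by a homotopy that avoids the origin and the zeros of $q$. Continuing $\log q$ along this homotopy, we have

$$[z^k]q^\beta=\frac1{2\pi i}\int_\Gamma q(z)^\beta z^{-k-1}\,dz.\tag{9}$$

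The same path serves for every $\tilde q$ close to $q$, with $\log\tilde q=\log q+\operatorname{Log}(\tilde q/q)$. Off the short segments, $g$ is bounded above by a negative constant. This persists under small perturbations of $(q,\lambda)$, so that part of $\Gamma$ contributes an exponentially small error relative to the value of the integrand at the positive critical point.

*Step 2: proof of (a).* If $\lambda>0$, the only corner is $r$. The second derivative of $\log q-\lambda\log z$ is positive there, so (7) gives a positive main term in (9).

Let $\lambda=0$. By passing to subsequences, we may assume that $k_i$ is constant or tends to infinity. For constant $k$, the coefficient is asymptotic to $q_i(0)^{\beta_i}(\beta_iq'(0)/q(0))^k/k!$. If $k_i\to\infty$, then $r_i=r(q_i,k_i/\beta_i)\to0$, and

$$L_i(z):=\frac{\beta_i}{k_i}\log\frac{q_i(r_iz)}{q_i(0)}\to z\quad\text{uniformly on }|z|\le2,\qquad L_i'(1)=1.$$

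The coefficient is a positive multiple of $\frac1{2\pi i}\oint_{|z|=1}e^{k_iL_i(z)}z^{-k_i-1}dz$. By (7), applied at $z=1$, this is positive for large $i$.

*Step 3: proof of (b).* We must compare the branches of $\log p_*$ on the two passages through $z_*$.

First, $\Omega$ lies in the strip $|\operatorname{Im}z|<3\pi$. Indeed, if $|\operatorname{Im}z|=3\pi$ and $|z|<r_*<10$, then $\operatorname{Re}z<3.4$. Hence

$$\frac{|p_*(z)|}{p_*(r_*)}\le\frac{w_*}{r_*}+e^{3.4-r_*}<0.01,\qquad\Big(\frac{r_*}{|z|}\Big)^\Lambda<\Big(\frac{10}{3\pi}\Big)^{10}<2.$$

So $g(z)<0$, and the claim follows since $\Omega$ is connected.

Take a polygonal loop in $\Omega\cup\{z_*\}$ that leaves $z_*$ through one positive quadrant and returns through the other. Since $\Omega$ is symmetric about the real axis, we may reflect the loop into the closed upper half-plane and erase self-intersections. We obtain a Jordan curve in $0\le\operatorname{Im}z<3\pi$ on which $g\ge0$. Its interior meets a negative quadrant at $z_*$. By the minimum principle, the interior contains a zero of $p_*$. The only zero in this strip is the simple zero $-\log c_*+i\pi$. Hence the two branches differ by $\pm2\pi i$, and the same is true for all $q$ near $p_*$.

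The two passages near $z_*$ thus combine to one integral of the form (7), multiplied by

$$1-e^{\pm2\pi i\beta}=\mp2ie^{\pm\pi i\beta}\sin(\pi\beta).$$

The contribution to (9) near $\bar z_*$ is the complex conjugate of that near $z_*$. The segment near $r_*$ gives the term $a+o(1)$. This proves (8). $\square$

We shrink $\mathcal N$ so that it is convex and so that, on $\mathcal N$, the derivatives (6) are bounded, $\arg\hat z\in(\pi/3,\pi/2)$, and $\partial_\lambda\Delta\ge c_0$ for a constant $c_0>0$.

### 3.4 Sufficiency of the threshold

For a power series $q$ with non-negative coefficients and $q(0)>0$, define the *defect*

$$D_n(q):=\sup\big(\{0\}\cup\{\Lambda\beta-k:\ \beta>0,\ 0\le k\le n,\ [z^k]q^\beta<0\}\big).$$

It is invariant under positive rescaling of $z$. The binomial series shows that $D_n(q)\le\Lambda n$.

**Lemma 3.10** (Operations that do not increase the defect).

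*(a) If $f$ has non-negative coefficients and is divisible by $z^{10}$, then $D_n(q+f)\le D_n(q)$.*

*(b) If $c\ge0$ and $j\in\mathbb N$, then $D_n\big(q\cdot(1+cz^j)^{10}\big)\le D_n(q)$.*

*Proof.* Let $k\le n$ and $\Lambda\beta-k>D_n(q)$. Since $\Lambda<10$, we have $k<10\beta$.

(a) We have $[z^k](q+f)^\beta=\sum_{l\le k/10}\binom\beta l[z^k](q^{\beta-l}f^l)$, and $l<\beta$ in every term. Only coefficients of $q^{\beta-l}$ of order $k'\le k-10l$ occur. These are non-negative, because $\Lambda(\beta-l)-k'\ge\Lambda\beta-k>D_n(q)$.

(b) Both $q^\beta$ and $(1+cz^j)^{10\beta}$ have non-negative coefficients up to order $k$. $\square$

*Proof of Theorem 3.1(a).* By Lemma 2.1(a), it suffices to bound $D_n(p)$ uniformly over $n\ge2$ and $p\in\mathcal P_n$. Suppose that no bound exists. Then, along a sequence $n\to\infty$, there are

$$p_n(z)=\mathbb E[(1+zX_n/N)^N]=\sum_ka_{n,k}z^k\qquad\text{with }D_n(p_n)\to\infty.$$

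We pass to subsequences without changing notation. Rescale so that $\mathbb E[X_n]=1$, and assume that $\mu_{n,k}:=\mathbb E[X_n^k]\to\mu_k\in[1,\infty]$ for every $k$. For fixed $k$ we have $a_{n,k}\sim\mu_{n,k}/k!$.

Lemma 3.9(a) and the definition of $D_n$ give the following fact.

> $(\dagger)$ Let $q_n\to q$ locally uniformly in $\mathcal E$, with $\deg q\ge10$ and $D_n(q_n)\to\infty$. Along a subsequence there are $\beta_n>0$ and $k_n\le n$ with $[z^{k_n}]q_n^{\beta_n}<0$, $\Lambda\beta_n-k_n\to\infty$ and $k_n/\beta_n\to\lambda\in(0,\Lambda]$. Moreover, $(q,\lambda)$ has a rival.

*Step 1: all $\mu_k$ are finite.* Otherwise let $s\ge2$ be the first index with $\mu_s=\infty$. Put $L=\max\{s,10\}$ and

$$q^A(z)=\sum_{k<s}\frac{\mu_k}{k!}z^k+Az^L.$$

We claim that for large $A$ the pair $(q^A,\lambda)$ has no rival for any $\lambda\le\Lambda$. If not, apply Lemma 3.7(b) along a sequence $A\to\infty$. The positive critical points satisfy $(L-\Lambda)Ar^L\le\Lambda\sum_{k<s}\mu_kr^k/k!$, so they tend to zero. The limiting law is therefore supported on $\{0,L\}$ and has mean $\lambda$. Its pgf is $1-\lambda/L+\lambda z^L/L$, whose critical points satisfy $z^L=1$. So it has no rival, a contradiction.

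Fix such an $A$, and put $q_n=\sum_{k<s}a_{n,k}z^k+Az^L$. Choose $c_{n,s},\dots,c_{n,L}$ recursively so that

$$\tilde q_n:=q_n\prod_{j=s}^L(1+c_{n,j}z^j)^{10}$$

agrees with $p_n$ up to order $L$.

Log-convexity of moments gives $\mu_{n,j}/\mu_{n,j-1}\ge\mu_{n,s}/\mu_{n,s-1}\to\infty$ for $j\ge s$. For positive integers with $i_1+\dots+i_l=j\ge s$ and $l\ge2$, it also gives

$$\mu_{n,i_1}\cdots\mu_{n,i_l}\le\mu_{n,i_1}\mu_{n,j-i_1}\le\mu_{n,1}\mu_{n,j-1}=o(\mu_{n,j}).$$

The coefficients of $q_n$ are bounded. Induction on $j$ therefore yields $c_{n,j}\sim a_{n,j}/10$ for $s\le j\le L$. The same estimate yields $[z^j]\tilde q_n=o(a_{n,j})$ for each $j>L$.

The degree of $\tilde q_n$ is bounded. So for large $n$ the $c_{n,j}$ are positive, and $p_n-\tilde q_n$ has non-negative coefficients and is divisible by $z^{L+1}$. By Lemma 3.10, $D_n(q_n)\ge D_n(p_n)\to\infty$. Since $q_n\to q^A$, this contradicts $(\dagger)$.

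*Step 2: the limit law is the extremal one.* We may now assume that $X_n\to X$ in distribution, with $\mathbb E[X^k]=\mu_k$ for all $k$. Let $Q_L=\sum_{k\le L}\mu_kz^k/k!$. For $L\ge21$, apply Lemma 3.10(a) and $(\dagger)$ to the truncations of $p_n$ at order $L$. It follows that $(Q_L,\lambda_L)$ has a rival for some $\lambda_L\le\Lambda$.

Let $r_L=r(Q_L,\lambda_L)$. Markov's inequality for the associated pgf gives

$$Q_{21}(r_L)\le Q_L(r_L)\le2Q_{20}(r_L).$$

Hence $r_L$ and $Q_L(r_L)$ are bounded. Along a subsequence, $r_L\to r$ and the associated pgfs converge to a pgf. Comparison of coefficients identifies it as the mixed Poisson pgf $\mathbb E[e^{rzX}]/\mathbb E[e^{rX}]$. By Lemmas 3.7(b) and 3.8, $rX$ has the law of $r_*B$. After a further rescaling, we may thus assume that $X_n\to B$ in distribution and with all moments.

*Step 3: perturbation of the extremal law.* Since $|z_*|<r_*$, formula (6) allows us to fix $L\ge10$ with $\partial_q\Delta[z^L]<0$ at $(p_*,\Lambda)$. By continuity there are $\gamma>0$ and a convex neighbourhood of $(p_*,\Lambda)$ on which $\partial_q\Delta[f]<0$ for every monic $f$ of degree $L$ whose other coefficients lie in $[0,\gamma]$. Fix $\tau>\max\{1,2L!/\gamma\}$ and put

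$$e_n(z)=\mathbb E[e^{zX_n};X_n\le\tau],\qquad f_n(z)=\mathbb E[(1+zX_n/N)^N;X_n\le\tau],$$

$$b_n(z)=\sum_{k\le L}\binom Nk N^{-k}\,\mathbb E[X_n^k;X_n>\tau]\,z^k,\qquad q_n=f_n+b_n.$$

Then $e_n\to p_*$, $f_n\to p_*$ and $b_n\to0$ locally uniformly. For large $n$ we make three comparisons.

- $\Delta(e_n,\Lambda)\le0$, by the last assertion of Lemma 3.8.
- $\Delta(f_n,\Lambda)=\Delta(e_n,\Lambda)+O(1/n)$, because $f_n-e_n=O(1/n)$ on $|z|\le11$.
- $\Delta(q_n,\Lambda)\le\Delta(f_n,\Lambda)$, because each lower coefficient of $b_n$ is at most $2L!/\tau<\gamma$ times its coefficient of order $L$.

Together they give $\Delta(q_n,\Lambda)\le O(1/n)$.

The difference $p_n-q_n$ has non-negative coefficients and is divisible by $z^{L+1}$, so $D_n(q_n)\to\infty$. Take $\beta_n$ and $k_n$ from $(\dagger)$. Lemma 3.8 forces $\lambda_n:=k_n/\beta_n\to\Lambda$. Since $k_n\le n$, we have $\beta_n=O(n)$. Therefore

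$$\beta_n\Delta(q_n,\lambda_n)\le\beta_n\Delta(q_n,\Lambda)-c_0(\Lambda\beta_n-k_n)\to-\infty.$$

By (8) with $j=0$, the coefficient $[z^{k_n}]q_n^{\beta_n}$ is positive for large $n$. This contradicts the choice of $\beta_n$ and $k_n$. $\square$

### 3.5 Necessity of the threshold

*Proof of Theorem 3.1(b).* Fix $\delta\in(0,1/2)$ such that $(p_*,\lambda)\in\mathcal N$ for $\Lambda\le\lambda\le\Lambda/(1-\delta)$. Let $m\in W_n^\infty$ and $s=n-\Lambda m$. It suffices to treat $s\ge s_0$ for a large absolute constant $s_0$, since the remaining cases are covered by enlarging $K$.

Choose $\beta\in m+\mathbb N_0$ with $\delta s-\Lambda<n-\Lambda\beta\le\delta s$. Since $s<n$, we have $\Lambda\beta\ge(1-\delta)n\ge(1-\delta)s_0$. So $\beta$ is large, $\lambda:=n/\beta$ lies in $[\Lambda,\Lambda/(1-\delta)]$, and

$$\beta\Delta(p_*,\lambda)\ge c_0(n-\Lambda\beta)\ge c_0(\delta s-\Lambda).$$

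By Lemma 2.1(b), $p_*^m$ has non-negative coefficients up to order $n$. So does $p_*^\beta$, because $\beta-m\in\mathbb N_0$.

Apply (8) with $k=n$. As $j$ runs from $0$ to $6$, the argument of $b(r/\hat z)^j$ makes a full turn in steps smaller than $\pi/2$. Also $r>|\hat z|$. Hence for some $j$,

$$\sin(\pi\beta)\operatorname{Re}\big[b(r/\hat z)^j\big]\le-|\sin(\pi\beta)|\,|b|/\sqrt2.$$

For this $j$, and for $s_0$ large enough, the non-negativity of the left side of (8) gives

$$|\sin(\pi m)|=|\sin(\pi\beta)|\le\frac{2(a+1)}{|b|}\,e^{-c_0(\delta s-\Lambda)}.$$

Since $2\operatorname{dist}(m,\mathbb Z)\le|\sin(\pi m)|$, the claim follows with $\eta=c_0\delta$. $\square$

## 4 Conclusion

In the compound construction of two-level hierarchical Archimedean copulas with groups of size at most $n$, frailty values above $n/\Lambda+K$ need not be integers. If the functions $h_j$ are to remain arbitrary, this threshold is optimal up to the additive constant. Restricting the $h_j$ to Laplace transforms changes it by a bounded amount at most.

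The constant $K$ comes from a compactness argument. A numerical value for it would make the sharp threshold usable for moderate group sizes. The exact sets $W_n$ are not determined here, and outer generators that are not completely monotone are not covered.
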